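\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\E}{\textnormal{E}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\SubR}{\textnormal{SubR}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}

\title{A Short Proof of the Generic Classification of 3D-Contact\\ Sub-Riemannian Caustics near the Base Point}
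\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bonnet, Gauthier and Rossi on the cusps and self-intersections of the first conjugate locus of a generic 3D-contact sub-Riemannian structure near its base point. The proof uses neither computer algebra nor the earlier classification of the semi-caustics, which it recovers.
\end{abstract}

\section{Introduction}

On a 3D-contact sub-Riemannian manifold, every point is a limit of its own first conjugate points. Near the base point, these form a surface called the \textit{caustic}, made of an upper and a lower \textit{semi-caustic}. Its least degenerate shape was found by Agrachev \cite{A1}. Its degenerations were analysed in \cite{A2,CGK}, and the generic semi-caustics were classified by Agrachev, Chakir and Gauthier \cite{ACG}. Bonnet, Gauthier and Rossi \cite{BGR} then determined how the two halves can be paired. Their proof, the only one we know of, combines the classification of \cite{ACG} with expansions of order seven obtained with Maple. In this note, we prove both the classification and the pairing by hand. We do not discuss stability, for which see \cite{ACGZ}, nor higher dimensions, for which see \cite{S}.

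The caustic is described through its sections by the planes $\{h=\pm\epsilon\}$, where $h$ is a height function given by normal coordinates and $\epsilon>0$ is small, depending on the base point (see Section \ref{sec:2}). These sections are closed curves. When such a curve has six cusps, its \textit{symbol} is the list $(s_0,\dots,s_5)$, where $2s_k$ is the number of self-intersections on the $k$-th arc between consecutive cusps. The curve has no preferred first cusp or orientation, so symbols are read up to cyclic permutation and reversal. Pairs of symbols are unordered, since reversing the orientation of the distribution exchanges the two semi-caustics.

\begin{thm}[Main result, {\cite[Theorem 1]{BGR}}]
\label{thm:main}
Let $M$ be a smooth connected 3-manifold, and give the space $\SubR(M)$ of smooth contact sub-Riemannian structures on $M$ the Whitney topology. Every structure in a certain open and dense set $\Ecal\subset\SubR(M)$ has the following properties, where $\epsilon>0$ is small enough in terms of the base point.
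\begin{enumerate}
\item[(i)] For base points outside a smooth curve $\Ccal\subset M$, which may be empty or disconnected, both sections $\{h=\pm\epsilon\}$ of the caustic are closed curves with 4 cusps.
\item[(ii)] For base points in an open and dense subset $\Ocal$ of $\Ccal$, both sections have 6 cusps, and their symbols are $(\Scal_i,\Scal_j)$ with $i,j\in\{1,2,3\}$, where
\begin{equation*}
\Scal_1=(0,1,1,1,1,1),\quad \Scal_2=(2,1,1,1,1,1),\quad \Scal_3=(2,1,1,2,1,0).
\end{equation*}
\item[(iii)] The set $\Dcal=\Ccal\setminus\Ocal$ is discrete. For base points in $\Dcal$, both sections have 6 cusps, and their symbols are $(\Scal_i,\Scal_j)$ with $i\in\{1,2,3\}$ and $j\in\{4,5,6,7\}$, where
\begin{equation*}
\Scal_4=(\tfrac12,\tfrac12,1,0,0,1),~~ \Scal_5=(1,\tfrac12,\tfrac12,1,1,1),~~ \Scal_6=(\tfrac32,\tfrac12,1,1,0,1),~~ \Scal_7=(2,\tfrac12,\tfrac12,2,0,0).
\end{equation*}
\end{enumerate}
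\end{thm}

The simplification comes from encoding each section by one scalar function, its \textit{support function}. To first order in the deviation from the Heisenberg group, and up to sign, this function is the angular momentum acquired by a geodesic during one turn. It is therefore given by a single integral along a Heisenberg geodesic, and no nonlinear term has to be computed. The seven symbols then follow from one counting rule, formula \eqref{eq:rule}. The results we quote are the existence of normal coordinates, the leading term of the conjugate time, Thom's transversality theorem and the basic properties of semi-algebraic sets.

Several ideas are borrowed. That the self-intersections join nearly opposite angles, and are governed by the zeros of a trigonometric polynomial and their position relative to the cusps, is due to \cite{CGK,ACG}. The independence of the upper and lower polynomials is the key observation of \cite{BGR}, and our final transversality argument follows the scheme of these papers. Curves given by a support function are the \textit{hedgehogs} of \cite{LLR}. Integrating the drift of a first integral along an unperturbed orbit is the classical method of Poincar\'e and Melnikov.

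\section{The 3D-contact conjugate locus and its support function}
\label{sec:2}

We first fix the setting, for which \cite{ABB} is a general reference. A 3D-contact sub-Riemannian structure $(\Delta,\g)$ is a contact plane field $\Delta$ on $M$ with a metric $\g$ on $\Delta$. If $(X_1,X_2)$ is a local orthonormal frame, the unit speed geodesics are the projections of the trajectories of the Hamiltonian $H=\frac12(\langle\cdot,X_1\rangle^2+\langle\cdot,X_2\rangle^2)$ on the level $H=\frac12$.

\begin{thm}[Normal form, \cite{CGK,ACG}]
\label{thm:NF}
Given $q_0\in M$ and an orthonormal basis of $\Delta(q_0)$, there is a unique germ of coordinates $(x,y,w)$ centred at $q_0$ in which this basis is $(\partial_x,\partial_y)$ and the structure has an orthonormal frame
\begin{equation}
\label{eq:NF}
X_1=(1+y^2\beta)\partial_x-xy\beta\,\partial_y+\tfrac y2(1+\gamma)\partial_w,\qquad
X_2=(1+x^2\beta)\partial_y-xy\beta\,\partial_x-\tfrac x2(1+\gamma)\partial_w,
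\end{equation}
where $\beta,\gamma$ are smooth and $\beta=\gamma=\partial_x\gamma=\partial_y\gamma=0$ on the $w$-axis.
\end{thm}

Put $z=x+iy$ and $h=\textnormal{sign}(w)\sqrt{|w|/\pi}$. The group $O(2)$ of changes of basis acts through the rotations of $z$ and the reflection $(z,w)\mapsto(\bar z,-w)$. Write covectors as $(p,r)\in\C\times\R$, and let $J=\Im(\bar zp)$ be the \textit{angular momentum}. Then
\begin{equation*}
H=\tfrac12|p+iKz|^2=\tfrac12|p|^2+KJ+\tfrac12K^2|z|^2,\qquad K=\beta J-\tfrac r2(1+\gamma).
\end{equation*}
Since $J$ generates the rotations, Hamilton's equations give
\begin{equation}
\label{eq:torque}
\dot J=-(J+K|z|^2)\big(J\,\Omega\beta-\tfrac r2\,\Omega\gamma\big),\qquad \Omega=x\partial_y-y\partial_x .
\end{equation}

\begin{Def}[Exponential map and caustic]
Let $\E(t,\varphi,r_0)$ be the point reached at time $t$ by the geodesic leaving the origin with covector $(e^{i\varphi},r_0)$. The \textnormal{first conjugate time} $t_c(\varphi,r_0)$ is the least $t>0$ at which $\E$ is critical. The \textnormal{caustic} near the base point consists of the points $\E(t_c,\varphi,r_0)$ with $|r_0|$ large.
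\end{Def}

We shall use the standard fact \cite{A2,CGK,ABB} that
\begin{equation}
\label{eq:tc}
|r_0|\,t_c(\varphi,r_0)\longrightarrow2\pi\quad\text{as } |r_0|\to\infty,\text{ uniformly in }\varphi .
\end{equation}
In the Heisenberg group $\beta=\gamma=0$, we have $r=r_0$ and $J=0$. With $\tau=r_0t/2$ and $\zeta(\tau)=\tau-\sin\tau\cos\tau$, the trajectories are
\begin{equation}
\label{eq:Heis}
z=\tfrac2{r_0}\sin\tau\,e^{i(\varphi-\tau)},\qquad p=\cos\tau\,e^{i(\varphi-\tau)},\qquad w=\zeta(\tau)/r_0^2 .
\end{equation}

\begin{Def}[Support function]
The closed curve with \textnormal{support function} $f\in C^\infty(\Sbb^1,\R)$ is
\begin{equation}
\label{eq:Z}
Z_f(\theta)=\big(if(\theta)-f'(\theta)\big)e^{i\theta},\qquad\text{so that}\qquad Z_f'=-(f+f'')e^{i\theta}.
\end{equation}
\end{Def}

The singular points of $Z_f$ are the zeros of $f+f''$. A simple zero is an ordinary cusp, since $Z_f''$ and $Z_f'''$ are independent there. Our computations all rest on the linear operators
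\begin{equation}
\label{eq:L}
(L_\pm\gamma)(\theta)=\frac{d}{d\theta}\int_0^\pi2\sin^2\tau\;\gamma\big(2\sin\tau\,e^{i(\theta\mp\tau)},\pm\zeta(\tau)\big)\,d\tau .
\end{equation}

\begin{lem}[First variation of the caustic]
\label{lem:var}
Consider frames \eqref{eq:NF} on the ball of radius $10$ whose coefficients $(\beta_\lambda,\gamma_\lambda)$ depend smoothly on $\lambda\in\R^n$ and vanish for $\lambda=0$. Fix a sign $\pm$. The circle $\{t=2\pi,\,r_0=\pm1\}$ has a neighbourhood $\Ncal$ such that, for small $\lambda$, each geodesic carries at most one critical point of $\E|_\Ncal$, and the critical values of $\E|_\Ncal$ in the plane $\{w=\pm\pi\}$ form a curve $Z_\sigma$. The function $\sigma(\theta,\lambda)$ is smooth, and
\begin{equation*}
\sigma=L_\pm\gamma_\lambda+O(|\lambda|^2).
\end{equation*}
Replacing $z$ by $e^{i\alpha}z$ in $(\beta_\lambda,\gamma_\lambda)$ replaces $\theta$ by $\theta+\alpha$ in $\sigma$. If $\beta_\lambda$ and $\gamma_\lambda$ are rotation invariant, then $\sigma=0$.
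\end{lem}

\begin{proof}
Near the circle, the final value of $p$ is not zero. At the endpoint of the geodesic, we may thus write
\begin{equation*}
p=|p|e^{i\theta},\qquad z=(u+iv)e^{i\theta},\qquad\text{so that}\qquad v=-J/|p| .
\end{equation*}
For $\lambda=0$, \eqref{eq:Heis} gives $v=0$ and $u=-\frac2{r_0}\sin\tau$. On the circle, we get $(u,\theta,w)=(0,\varphi,\pm\pi)$, $\partial_tu=1$, $\partial_tw=0$ and $\partial_{r_0}w=-2\pi$. Hence, for small $\lambda$, $(u,\theta,w)$ are coordinates on a product neighbourhood $\Ncal$ of the circle, and $v$ is a smooth function of $(u,\theta,w,\lambda)$ which vanishes for $\lambda=0$. In these coordinates,
\begin{equation*}
z_u=(1+iv_u)e^{i\theta},\qquad z_\theta=\big(-v+i(u+v_\theta)\big)e^{i\theta},
\end{equation*}
so the Jacobian of $\E$ is $u+v_\theta+vv_u$. This function is $C^1$-close to $u$. It therefore increases along each geodesic, and its zero set in $\{w=\pm\pi\}$ is a smooth graph $u=u(\theta,\lambda)=O(|\lambda|)$.

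On this graph $z_\theta$ is parallel to $z_u$. The velocity of the curve of critical values is thus a real multiple of $e^{i\psi}$, where $\psi=\theta+\arctan v_u$. Take $\psi$ as parameter and set $\sigma=\Im(ze^{-i\psi})$. Then $\sigma'=-\Re(ze^{-i\psi})$, which means that $z=Z_\sigma(\psi)$. Moreover,
\begin{equation*}
\sigma(\psi,\lambda)=\frac{v-uv_u}{\sqrt{1+v_u^2}}=v(0,\psi,\pm\pi,\lambda)+O(|\lambda|^2).
\end{equation*}
The trajectory with coordinates $(0,\psi,\pm\pi)$ is $O(|\lambda|)$-close to \eqref{eq:Heis} with $\varphi=\psi$, $r_0=\pm1$ and final time $2\pi$. Along it, \eqref{eq:torque} reads $\dot J=-\frac14|z|^2\,\Omega\gamma_\lambda+O(|\lambda|^2)$. Since $J(0)=0$ and the final value of $|p|$ is $1+O(|\lambda|)$, integration gives $v=L_\pm\gamma_\lambda(\psi)+O(|\lambda|^2)$.

The construction commutes with rotations. For invariant coefficients, \eqref{eq:torque} gives $J=0$, so $v=0$ and $\sigma=0$.
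\end{proof}

Give $(x,y,w)$ the degrees $(1,1,2)$, and let $\beta^j,\gamma^j$ be the parts of degree $j$ of the Taylor series of $\beta,\gamma$. We say that the coefficients of $\gamma^j$ and $\beta^{j-2}$ have \textit{weight} $j$. By Theorem \ref{thm:NF}, all weights are at least $2$, and
\begin{equation*}
\begin{gathered}
\gamma^2=\kappa|z|^2+\Re(az^2),\qquad \gamma^3=\Re(bz^3+b'z|z|^2),\\
\gamma^4=\kappa'|z|^4+\kappa''w|z|^2+\Re(c_1z^4+c_2z^2|z|^2+c_3wz^2),
\end{gathered}
\end{equation*}
with $\kappa,\kappa',\kappa''$ real and the other coefficients complex. Let $V$ be the vector space of polynomial pairs $(\beta,\gamma)$ which satisfy the conditions of Theorem \ref{thm:NF} and have only terms of weight at most $6$. We denote by $c\in V$ the truncation of the normal form at the base point.

\begin{prop}[Expansion of the support function]
\label{prop:exp}
For small $\epsilon>0$, the section $\{h=\pm\epsilon\}$ of the caustic is the curve $\epsilon Z_{\sigma^\pm}$, where $\sigma^\pm(\theta,\epsilon)$ is smooth across $\epsilon=0$ and
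\begin{equation}
\label{eq:exp}
\sigma^\pm(\theta,-\epsilon)=\sigma^\pm(\theta+\pi,\epsilon),\qquad \sigma^\pm=\sum\nolimits_{j=2}^6\epsilon^j\sigma^\pm_j(\theta)+O(\epsilon^7).
\end{equation}
Each $\sigma_j^\pm$ is a polynomial in $(c,\cos\theta,\sin\theta)$. The difference $\sigma_j^\pm-L_\pm\gamma^j$ involves only coefficients of weight at most $j-2$. It vanishes for $j=2,3$, and also for $j=4$ if $a=0$.
\end{prop}

\begin{proof}
Dividing $(t,z,w)$ by $(\epsilon,\epsilon,\epsilon^2)$ multiplies $r_0$ by $\epsilon$, sends $\{h=\pm\epsilon\}$ to $\{w=\pm\pi\}$, and replaces $(\beta,\gamma)$ by
\begin{equation*}
(\beta_\epsilon,\gamma_\epsilon)=\big(\epsilon^2\beta(\epsilon z,\epsilon^2w),\,\gamma(\epsilon z,\epsilon^2w)\big).
\end{equation*}
Lemma \ref{lem:var} applied to this family defines $\sigma^\pm$. Changing the sign of $\epsilon$ rotates the family by $\pi$, whence the symmetry in \eqref{eq:exp}.

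By \eqref{eq:tc}, \eqref{eq:Heis} and the same rescaling with ratio $1/|r_0|$, the first conjugate point has $w=(\pm\pi+o(1))/r_0^2$ as $r_0\to\pm\infty$. So every point of the section comes from $\Ncal$ after rescaling. Conversely, take a critical point in $\Ncal$ over $\{w=\pm\pi\}$. Its geodesic has rescaled first conjugate time $2\pi+o(1)$ by \eqref{eq:tc}, and carries no other critical point in $\Ncal$. The point is thus a first conjugate point, and the section is $\epsilon Z_{\sigma^\pm}$.

Write $(\beta_\epsilon,\gamma_\epsilon)=c_\epsilon+\epsilon^7\rho_\epsilon$, where $c_\epsilon\in V$ is obtained from $c$ by multiplying the coefficients of weight $j$ by $\epsilon^j$, and $\rho_\epsilon$ is smooth. Apply Lemma \ref{lem:var} to the family $\tilde c+\eta\rho_\epsilon$ with parameters $(\tilde c,\eta,\epsilon)\in V\times\R^2$. We get $\sigma^\pm=S(\theta,c_\epsilon)+O(\epsilon^7)$, where $S(\theta,\tilde c)$ is the support function attached to $\tilde c$. By Taylor's formula for $S$, $\sigma_j^\pm$ is a polynomial in $c$, homogeneous of weight $j$, with linear part $L_\pm\gamma^j$. It is also polynomial in $(\cos\theta,\sin\theta)$, because shifting $\theta$ amounts to rotating $c$.

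As all weights are at least $2$, the nonlinear terms of $\sigma^\pm_j$ involve only weights at most $j-2$, and there are none for $j\le3$. For $j=4$ and $a=0$, the only possible one is a multiple of $\kappa^2$. It is zero, since $S$ vanishes on the rotation invariant pair $(0,\kappa|z|^2)$.
\end{proof}

It remains to evaluate \eqref{eq:L} on a few monomials. When $(2\sin\tau)^{m+2k+2}$ is expanded by the binomial formula, a single term has a nonzero integral against $e^{\mp im\tau}$. This gives
\begin{equation}
\label{eq:mono}
L_\pm\big(z^m|z|^{2k}\big)=\frac{im\pi}2(\mp i)^m\binom{m+2k+2}{k+1}e^{im\theta}.
\end{equation}
Next, the identity $\zeta(\pi-\tau)=\pi-\zeta(\tau)$ and an integration by parts with $\zeta'=2\sin^2\tau$ give respectively
\begin{equation*}
\begin{aligned}
8\int_0^\pi\zeta\sin^4\tau\cos2\tau\,d\tau&=4\pi\int_0^\pi\sin^4\tau\cos2\tau\,d\tau=-\pi^2,\\
8\int_0^\pi\zeta\sin^4\tau\sin2\tau\,d\tau&=-\tfrac{16}3\int_0^\pi\sin^8\tau\,d\tau=-\tfrac{35\pi}{24}.
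\end{aligned}
\end{equation*}
Hence $L_\pm(wz^2)=-(\frac{35\pi}{12}\pm2\pi^2i)e^{2i\theta}$. By Proposition \ref{prop:exp},
\begin{equation}
\label{eq:R}
\sigma_2^\pm=\Re(-4\pi ia\,e^{2i\theta}),\qquad R_\pm:=\sigma_3^\pm+(\sigma_3^\pm)''=\pm60\pi\Re(be^{3i\theta}),
\end{equation}
and, when $a=0$,
\begin{equation}
\label{eq:P}
P_\pm:=\sigma_4^\pm=\Re(\nu_\pm e^{2i\theta}+\mu e^{4i\theta}),\qquad \mu=12\pi ic_1,\qquad\nu_\pm=-15\pi ic_2-\big(\tfrac{35\pi}{12}\pm2\pi^2i\big)c_3 .
\end{equation}
The map $(c_1,c_2,c_3)\mapsto(\mu,\nu_+,\nu_-)$ is a linear isomorphism of $\C^3$. As a check, $P_\pm$ is exactly $\pi/3$ times the polynomial computed with Maple in \cite{BGR}, in whose notation $c_1=c_{442}-ic_{443}$, $c_2=c_{444}+ic_{445}$ and $2c_3=c_{421}-c_{422}+ic_{423}$.

Finally, set $Q_\pm:=\sigma_6^\pm$. We need only one property of this function, which follows from \eqref{eq:mono}: adding $\Re(c_4z^6)$ to $\gamma$ adds $\Re(-24\pi ic_4e^{6i\theta})$ to $Q_\pm$, and leaves $R_\pm$ and $P_\pm$ unchanged.

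\section{Generic singularities of the two semi-caustics}

We now prove Theorem \ref{thm:main}. If $a\ne0$, then \eqref{eq:R} shows that $\sigma^\pm+(\sigma^\pm)''$ has exactly four zeros for small $\epsilon>0$, all simple. Both sections then have four cusps.

Consider now the subspace $V_0=\{a=0\}$ of $V$. If $b\neq0$, the functions $R_+$ and $R_-$ have the same zeros $\theta_k=\theta_0+k\pi/3$. We set $I_k=(\theta_k,\theta_{k+1})$.

\begin{Def}[Regular coefficients]
\label{def:reg}
A point $c\in V_0$ is \textnormal{regular} if
\begin{enumerate}
\item[(a)] $b\ne0$,
\item[(b)] for either sign, the equations $P_\pm=P_\pm'=R_\pm P_\pm''Q_\pm=0$ have no common solution $\theta$,
\item[(c)] at most one of the six numbers $P_\pm(\theta_k)$, $k=0,1,2$, is zero.
\end{enumerate}
\end{Def}

Condition (b) allows $P_\pm$ to have double zeros, provided that $R_\pm Q_\pm\neq0$ there. They have to be allowed, since a double zero imposes only one condition on $c\in V_0$. In the next two lemmas, we fix a sign and omit it.

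\begin{lem}[Counting the self-intersections]
\label{lem:count}
Let $c\in V_0$ be regular. Let $n_k$ be the number of simple zeros of $P$ in $I_k$, plus twice the number of its double zeros in $I_k$ at which $P''Q<0$. Let $e_k$ be the number of endpoints of $I_k$ at which $P$ is nonzero and has the sign of $R|_{I_k}$. For small $\epsilon>0$, the section has six cusps, and its symbol is given by
\begin{equation}
\label{eq:rule}
2s_k=n_k+e_k .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:exp}, we can write $F:=\epsilon^{-3}\sigma=T+\epsilon U$, where $T,U$ are smooth and even in $\epsilon$, and
\begin{equation*}
T(\theta+\pi)=-T(\theta),\qquad U(\theta+\pi)=U(\theta),\qquad T=\sigma_3+O(\epsilon^2),\qquad U=P+\epsilon^2Q+O(\epsilon^4).
\end{equation*}
Since $F+F''=R+O(\epsilon)$, the curve $Z_F$ has six cusps, at angles $\theta_k+O(\epsilon)$.

The map $Z_F$ is injective on every interval of length $\pi/6$. Indeed, $F+F''$ changes sign at most once there. Let $\theta_*$ be the point where it does, or an endpoint if there is none. By \eqref{eq:Z}, $\Im(e^{-i\theta_*}Z_F)$ is then strictly monotone on the interval.

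For $\epsilon=0$, up to a similarity and a shift of $\theta$, $Z_F$ is $Z_{\sin3\theta}=-e^{4i\theta}-2e^{-2i\theta}$. This is the deltoid, a simple closed curve, traversed twice. By compactness, the two parameters of a self-intersection therefore differ by $\pi+o(1)$ as $\epsilon\to0$, and there is no triple point. So we must count the parameters $m+\delta$, with $m\in\Sbb^1$ and $\delta$ small, such that $Z_F(m+\delta)=Z_F(m-\delta+\pi)$. By \eqref{eq:Z}, this equation is
\begin{equation*}
\frac12\int_{-\delta}^{\delta}(T+T'')(m+s)\,e^{is}\,ds=\frac\epsilon2\,e^{-im}\big(Z_U(m+\delta)+Z_U(m-\delta)\big).
\end{equation*}
Its real and imaginary parts have the form
\begin{equation}
\label{eq:system}
\delta A+\epsilon B=0,\qquad \delta^3C=\epsilon D,
\end{equation}
where $A,B,C,D$ are smooth functions of $(m,\delta,\epsilon)$, even in $\delta$ and in $\epsilon$, with
\begin{equation*}
(A,B,C,D)|_{\delta=\epsilon=0}=(R,P',R'/3,P),\qquad D|_{\delta=0}=U .
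\end{equation*}
By compactness, it suffices to solve \eqref{eq:system} near each point $(m_0,0,0)$, for given small $\epsilon>0$.

\smallskip
\textit{Case 1: $R(m_0)\ne0$.} The first equation gives $\delta=\epsilon\,\ell(m,\epsilon)$, with $\ell$ smooth and $\ell(m,0)=-P'/R$. The second one, divided by $\epsilon$, becomes
\begin{equation*}
P(m)+\epsilon^2Q(m)+O(\epsilon^4)+O(\epsilon^2\ell^2)=0 .
\end{equation*}
There is no solution if $P(m_0)\ne0$, and exactly one if $m_0$ is a simple zero of $P$. At a double zero, $\ell(m_0,0)=0$. The left-hand side then has a critical point at $(m_0,0)$ with quadratic part $\frac12P''(m_0)(m-m_0)^2+Q(m_0)\epsilon^2$, which is nondegenerate by (b). By the Morse lemma, there are two solutions if $P''Q<0$ at $m_0$, and none otherwise. This accounts for $n_k$.

\smallskip
\textit{Case 2: $R(m_0)=0$ and $P(m_0)\ne0$.} The second equation determines $\epsilon$ as a smooth function of $(m,\delta)$, divisible by $\delta^3$. The first one, divided by $\delta\neq0$, becomes $R(m)+O(\delta^2)=0$, and determines $m=m_0+O(\delta^2)$. We are left with
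\begin{equation*}
\epsilon=\delta^3\Big(\frac{R'(m_0)}{3P(m_0)}+O(\delta)\Big),
\end{equation*}
which has exactly one small solution $\delta$. The cusp is at $m_0+O(\delta^3)$, so the sign of $\delta$ tells on which side of it the parameter $m+\delta$ lies. It is the side on which $R$ has the sign of $P(m_0)$. This accounts for $e_k$.

\smallskip
\textit{Case 3: $R(m_0)=P(m_0)=0$.} Here $P'(m_0)\ne0$ by (b). The first equation gives $\epsilon=O(\delta)$, so $\delta\ne0$. Eliminating $\epsilon$ from \eqref{eq:system} and putting $\xi=m-m_0$, we find
\begin{equation*}
0=AD+\delta^2BC=R'(m_0)P'(m_0)\big(\xi^2+\tfrac13\delta^2\big)+O\big((|\xi|+|\delta|)^3\big).
\end{equation*}
This is impossible for small $(\xi,\delta)\ne(0,0)$, so there is no solution.
\end{proof}

\begin{lem}[The seven symbols]
\label{lem:symbols}
Let $c\in V_0$ be regular. If no $P(\theta_k)$ is zero, the symbol is $\Scal_1$, $\Scal_2$ or $\Scal_3$. Otherwise, it is $\Scal_4$, $\Scal_5$, $\Scal_6$ or $\Scal_7$.
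\end{lem}

\begin{proof}
By \eqref{eq:P} and (b), $P$ is a nonzero trigonometric polynomial of degree at most $2$ in $2\theta$. Its number of zeros modulo $\pi$, counted with multiplicity, is thus even and at most $4$. Formula \eqref{eq:P} also gives
\begin{equation}
\label{eq:sum}
P(\theta_0)+P(\theta_1)+P(\theta_2)=0 .
\end{equation}
A shift by $\pi$ preserves $P$ and $Q$ and changes the sign of $R$. In particular, $n_{k+3}=n_k$.

Suppose that no $P(\theta_k)$ is zero. If $P$ has opposite signs at the ends of $I_k$, then $n_k$ is odd and $s_k=s_{k+3}=(n_k+1)/2$. Otherwise, $n_k$ is even and $\{s_k,s_{k+3}\}=\{n_k/2,\,n_k/2+1\}$. By \eqref{eq:sum}, exactly two of $n_0,n_1,n_2$ are odd, and the sum of all three is at most $4$. Up to relabelling the cusps, $(n_0,n_1,n_2)$ is therefore $(0,1,1)$, $(2,1,1)$ or $(3,1,0)$. These give $\Scal_1$, $\Scal_2$ and $\Scal_3$ respectively.

Suppose now that $P(\theta_0)=0$. This zero is simple by (b), and $P(\theta_2)=-P(\theta_1)\ne0$ by (c) and \eqref{eq:sum}. Hence $n_1$ is odd and $n_0+n_1+n_2\in\{1,3\}$. After shifting the labels by $3$ if necessary, $R|_{I_0}$ has the sign of $P(\theta_1)$. Then \eqref{eq:rule} reads
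\begin{equation*}
2(s_0,\dots,s_5)=(n_0+1,\;n_1+1,\;n_2,\;n_0,\;n_1+1,\;n_2+1),
\end{equation*}
and the possibilities are
\begin{equation*}
\begin{array}{c|cccc}
(n_0,n_1,n_2)&(0,1,0)&(1,1,1)&(0,1,2)\text{ or }(2,1,0)&(0,3,0)\\ \hline
\text{symbol}&\Scal_4&\Scal_5&\Scal_6&\Scal_7
\end{array}
\end{equation*}
This proves the lemma.
\end{proof}

Let $\Sigma\subset V_0$ be the set of points which are not regular, and let $W$ be the set of regular points at which one of the numbers $P_\pm(\theta_k)$ vanishes. Rotations shift $\theta$, and the reflection replaces $\sigma^\pm(\theta)$ by $-\sigma^\mp(-\theta)$. Thus $V_0$, $\Sigma$ and $W$ are invariant under $O(2)$.

\begin{lem}[Codimensions]
\label{lem:codim}
The set $\Sigma$ is closed, semi-algebraic and of codimension at least $4$ in $V$. The set $W$ is a closed submanifold of codimension $3$ in $V\setminus\Sigma$.
\end{lem}

\begin{proof}
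The set $\Sigma$ is semi-algebraic by Proposition \ref{prop:exp}. Both $\Sigma$ and $\Sigma\cup W$ are closed, because $\Sbb^1$ is compact and the $\theta_k$ vary continuously with $b\neq0$. We count codimensions in $V_0$, which has codimension $2$ in $V$.

Condition (a) fails in codimension $2$. Condition (b) fails when $(P,P',P'')$, $(P,P',R)$ or $(P,P',Q)$ vanishes at some $\theta$, for one of the signs. For fixed $\theta$, each of these triples is a submersion $V_0\to\R^3$. Indeed, $(P,P',P'')(\theta)$ is a surjective linear function of $(\mu,\nu)$, while $b$ moves $R(\theta)$ and $c_4$ moves $Q(\theta)$ without changing $P$. The zero sets thus have codimension $3$ in $V_0\times\Sbb^1$, and their projections to $V_0$ have codimension at least $2$.

Finally, for fixed $b\ne0$, the six numbers $P_\pm(\theta_k)$ are pairwise independent linear forms in $(\mu,\nu_+,\nu_-)$. So (c) fails in codimension $2$, and $W$ is a smooth hypersurface of $V_0\setminus\Sigma$.
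\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first transfer these sets to a jet space. Normal coordinates are recovered from the structure and the basis in three steps, as one checks on \eqref{eq:NF}. The $w$-axis is a trajectory of the Reeb field. The rays issued from this axis at constant $w$ are the geodesics whose initial covector annihilates the Reeb field. This fixes the coordinates up to a change $z\mapsto e^{i\alpha(w)}z$, which subtracts $\alpha'/2$ from $\beta(0,0,w)$, so $\alpha$ is found by a quadrature. These steps involve only differential equations and the inverse function theorem. Consequently, for some $N$, the truncation $c$ is a smooth function of the $N$-jet of the structure and of the basis.

Let $\Jcal$ be the bundle of $N$-jets of contact sub-Riemannian structures on $M$, and let $\hat\Jcal\to\Jcal$ be the principal $O(2)$-bundle of orthonormal bases. The equivariant map $c:\hat\Jcal\to V$ is a submersion, because adding elements of $V$ to $(\beta,\gamma)$ gives a smooth right inverse through any point. Hence the invariant sets $V_0,W,\Sigma$ define subsets $V_0^*,W^*,\Sigma^*$ of $\Jcal$. The first two are submanifolds of codimensions $2$ and $3$. The third is a finite union of submanifolds of codimension at least $4$, as one sees by stratifying $\Sigma$ by its successive singular loci, which are invariant. The sets $V_0^*$, $\Sigma^*$ and $\Sigma^*\cup W^*$ are closed.

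Let $\Ecal$ consist of the structures whose $N$-jet avoids $\Sigma^*$ and is transverse to $V_0^*$ and $W^*$. This requires the $(N+1)$-jet to avoid a closed set, so $\Ecal$ is open. By Thom's theorem (see \cite{H}), the sections of a bundle whose jet is transverse to finitely many given submanifolds are dense in the Whitney topology. Since $\dim M=3$, transversality to the strata of $\Sigma^*$ means avoiding them. So $\Ecal$ is dense.

For a structure in $\Ecal$, let $\Ccal$ and $\Dcal$ be the sets of points whose jet lies in $V_0^*$ and $W^*$ respectively. Then $\Ccal$ is a smooth curve and $\Dcal$ is a closed discrete subset of it, so $\Ocal=\Ccal\setminus\Dcal$ is open and dense in $\Ccal$. Outside $\Ccal$ we have $a\ne0$, which gives (i). On $\Ccal$, the point $c$ is regular. None of the six numbers $P_\pm(\theta_k)$ vanishes on $\Ocal$, and exactly one vanishes at each point of $\Dcal$. Lemmas \ref{lem:count} and \ref{lem:symbols} give (ii) and (iii).
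\end{proof}

The same formulas show that no further relation holds between the two symbols.

\begin{cor}[Realization of the pairs of symbols]
Each pair listed in Theorem \ref{thm:main}(ii)--(iii) occurs, in either order, for a germ of structure whose truncation $c\in V_0$ is regular.
\end{cor}

\begin{proof}
Choose $b\neq0$ so that $\theta_k=k\pi/3$. The function $P_*=\sin3\theta\,\sin(\theta-\pi/6)$ has the form \eqref{eq:P}, and we fix its coefficient $\mu$. Since $\nu_+$ and $\nu_-$ are free, it suffices to obtain each symbol by a choice of $\nu$ for which all zeros of $P$ are simple and at most one of $P(\theta_0),P(\theta_1),P(\theta_2)$ vanishes.

For large $\nu$, there are two simple zeros modulo $\pi$. This gives $\Scal_1$ for a general $\nu$, and $\Scal_4$ when $\Re(\nu+\mu)=0$. Next, the zeros of $P_*$ modulo $\pi$ are $\pi/6$ and $\theta_0,\theta_1,\theta_2$, and $P_*'$ has signs $(-,-,+)$ at the last three. A small change of $\nu$ gives $(P(\theta_0),P(\theta_1),P(\theta_2))$ any small values with zero sum. The sign patterns $(-,+,+)$, $(+,-,+)$, $(-,+,0)$, $(0,-,+)$ and $(+,-,0)$ yield $\Scal_2$, $\Scal_3$, $\Scal_5$, $\Scal_6$ and $\Scal_7$ respectively.
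\end{proof}

\begin{thebibliography}{99}

\bibitem{A1} A. Agrachev, \textit{Methods of control theory in nonholonomic geometry}. Proc. ICM-94, Z\"urich, Birkh\"auser, pp. 1473--1483, 1995.

\bibitem{A2} A. Agrachev, \textit{Exponential mappings for contact sub-Riemannian structures}. J. Dynam. Control Systems, Vol. 2, pp. 321--358, 1996.

\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \textit{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge Studies in Advanced Mathematics, Vol. 181, 2020.

\bibitem{ACG} A. Agrachev, H. Chakir, J.-P. Gauthier, \textit{Sub-Riemannian metrics on $\R^3$}. Geometric Control and Nonholonomic Mechanics, Canad. Math. Soc. Conf. Proc., Vol. 25, 1998.

\bibitem{ACGZ} A. Agrachev, G. Charlot, J.-P. Gauthier, V. Zakalyukin, \textit{On sub-Riemannian caustics and wave fronts for contact distributions in the three-space}. J. Dynam. Control Systems, Vol. 6, pp. 365--395, 2000.

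\bibitem{BGR} B. Bonnet, J.-P. Gauthier, F. Rossi, \textit{Generic singularities of the 3D-contact sub-Riemannian conjugate locus}. arXiv:1812.01508, 2018.

\bibitem{CGK} H. Chakir, J.-P. Gauthier, I. Kupka, \textit{Small sub-Riemannian balls on $\R^3$}. J. Dynam. Control Systems, Vol. 2, pp. 359--421, 1996.

\bibitem{H} M. W. Hirsch, \textit{Differential Topology}. Graduate Texts in Mathematics, Vol. 33, Springer, 1976.

\bibitem{LLR} R. Langevin, G. Levitt, H. Rosenberg, \textit{H\'erissons et multih\'erissons (enveloppes param\'etr\'ees par leur application de Gauss)}. Singularities, Banach Center Publ., Vol. 20, pp. 245--253, 1988.

\bibitem{S} L. Sacchelli, \textit{Short geodesics losing optimality in contact sub-Riemannian manifolds and stability of the 5-dimensional caustic}. arXiv:1812.11340.

\end{thebibliography}

\end{document}
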